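# ON THE MINIMUM OF A QUADRATIC FORM PLUS A SUBLINEAR FUNCTION

Claude

*Autonomous unpublished manuscript*

A theorem of Parida and Sen gives a condition for the sum of a quadratic form and a finite sublinear function to attain its infimum on a polyhedron where it is bounded below. An example in two variables shows that the theorem is false as stated. A corrected theorem is proved by a short argument on active constraints. It yields the original statement for every quadratic form and polyhedron for which that statement is true for all sublinear functions. This covers convex forms on any polyhedron and arbitrary forms on polyhedral cones. The accompanying existence theorem for a complementarity problem is recovered unchanged.

## 1. INTRODUCTION

By the theorem of Frank and Wolfe⁵, a finite infimum of a quadratic function over a polyhedron is a minimum. Other proofs and extensions are due to Eaves⁴, Blum and Oettli³ and Perold¹⁰. Parida and Sen⁹ studied the same question for

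$$F(x)=q(x)+h(x),\qquad q(x)=\tfrac12x^TDx,$$

on a nonempty set $X=\{x\in R^n: Ax\le b\}$. Here $D$ is symmetric and $h:R^n\to R$ is sublinear, that is, subadditive and positively homogeneous. Being finite and convex, $h$ is continuous. Their Theorem 1 asserts that $F$ attains its infimum on $X$ if it is bounded below there and

$$At\le0,\quad t^TDt=0,\quad h(t)\le0\quad\Longrightarrow\quad h(t)+h(-t)=0. \qquad\ldots(1)$$

**This assertion is false, so it cannot be proved at its stated strength.** The example below refutes it. Condition (1) omits the contribution $t^TDx$ of the quadratic form to the slope of $F$ in the direction $t$. Our Theorem 1 restores this term. Corollary 1 deduces the original assertion under a condition on $D$ and $X$ alone, and Theorem 2 shows that this condition cannot be weakened, except in vacuous cases.

The argument of Parida and Sen follows the pattern of Blum and Oettli³. It minimizes over growing balls, selects minimizers of least norm, and then uses two lemmas and an analysis of whether these minimizers lie on the bounding spheres. The general existence theories of Auslender¹ and of Bertsekas and Tseng² also rest on auxiliary minimizations, by regularization or by choosing points of least norm. Our proof of Theorem 1 needs no auxiliary minimization, no decomposition of polyhedra and no lemma. We take a minimizing sequence with as many active constraints as possible and show that it is bounded.

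The ingredients have earlier sources. Limits of normalized sequences are used in all the proofs just described. Reduction to faces goes back to Frank and Wolfe⁵. Closest to our argument are Lemma 3 of Martínez-Legaz, Noll and Sosa⁸, which applies a ratio test to the generators of a cone, and the work of Plutenko¹¹, which uses descent to facets and splitting into orthants. Both concern quadratic functions. The additional observation needed here is that, along an unbounded minimizing sequence, the step back to the boundary removes all but a vanishing fraction of the norm. This controls the sublinear term.

## 2. MAIN RESULTS

Throughout, $F$ and $X$ are as above and $\|\cdot\|$ is the Euclidean norm.

*Example*—Let

$$X=\{x\in R^2:x_1=1,\ x_2\ge0\},\qquad F(x)=-x_1x_2+\|x\|.$$

Condition (1) holds, because $h(t)=\|t\|\le0$ only for $t=0$. But

$$F(1,s)=\sqrt{1+s^2}-s$$

is positive and decreases to $0$ as $s\to\infty$. The infimum is therefore finite and not attained.

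The example also refutes Lemma 1 and parts (ii) and (iii) of Corollary 1 of Parida and Sen⁹. The error is the inference of $h(t)\le0$ from their equation (5), where the quadratic term can cancel the sublinear one. Here the limiting direction is $t=(0,1)^T$, with $h(t)=1$ and $t^TDx=-1$ on $X$.

*Theorem 1*—Suppose that $F$ is bounded below on $X$ and that

$$At\le0,\quad t^TDt=0,\quad h(t)+\inf_{x\in X}t^TDx\le0\quad\Longrightarrow\quad h(t)+h(-t)=0. \qquad\ldots(2)$$

Then $F$ has a minimum on $X$.

PROOF : The infimum of $F$ on $X$ equals its infimum on the intersection of $X$ with some closed orthant. Appending the inequalities of that orthant to $Ax\le b$ preserves (2), since it can only make the premises harder to satisfy. So we may assume that $At\ne0$ for $t\ne0$.

Among all minimizing sequences $\{x^k\}$ in $X$, choose one for which

$$J=\{j:(Ax^k)_j=b_j\text{ for all }k\}$$

has the most elements. It suffices to show that this sequence is bounded, for then any cluster point is a minimizer.

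Suppose it is unbounded. Passing to a subsequence, let $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to t\neq0$. Dividing the constraints by $\|x^k\|$, and the bounded sequence $F(x^k)$ by $\|x^k\|^2$, we get

$$At\le0,\qquad (At)_j=0\ \ (j\in J),\qquad t^TDt=0.$$

Since $At\ne0$, we can move from $x^k$ in the direction $-t$ until a constraint stops us:

$$y^k=x^k-\lambda_kt,\qquad \lambda_k=\min_{j:\,(At)_j<0}\frac{(Ax^k)_j-b_j}{(At)_j}.$$

Then $y^k\in X$, and the constraints active at $y^k$ include those in $J$ and at least one more. Along a subsequence the extra index is the same. The choice of $J$ is thus contradicted once we show that $F(y^k)\le F(x^k)$ for all large $k$.

Each ratio in the definition of $\lambda_k$, divided by $\|x^k\|$, tends to $1$. Hence $\lambda_k>0$ for large $k$, and $z^k=y^k/\lambda_k\to0$. With $\beta=\inf_{x\in X}t^TDx$, homogeneity of $h$ and $t^TDt=0$ give

$$\frac{F(x^k)-F(y^k)}{\lambda_k}=t^TDy^k+h(t+z^k)-h(z^k)\ \ge\ \beta+h(t+z^k)-h(z^k). \qquad\ldots(3)$$

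For $x\in X$ and $\lambda\ge0$ we have $x+\lambda t\in X$ and $F(x+\lambda t)\le F(x)+\lambda\,(t^TDx+h(t))$. As $F$ is bounded below, it follows that $\beta+h(t)\ge0$.

If $\beta+h(t)>0$, the right side of (3) tends to this positive number. If $\beta+h(t)=0$, then by subadditivity and (2) the right side is at least $\beta-h(-t)=\beta+h(t)=0$. In either case $F(y^k)\le F(x^k)$ for large $k$. ∎

For linear $h$, condition (2) always holds, so Theorem 1 contains the theorem of Frank and Wolfe. To return to condition (1), we use

$$At\le0,\quad t^TDt=0,\quad x\in X\quad\Longrightarrow\quad t^TDx\ge0. \qquad\ldots(4)$$

This is one of the two conditions in the criterion of Eaves⁴ for $q$ to be bounded below on $X$.

*Corollary 1*—Suppose that $F$ is bounded below on $X$ and that (1) and (4) hold. Then $F$ has a minimum on $X$. Hypothesis (4) may be omitted if $q$ is bounded below on $X$, and in particular if $D$ is positive semidefinite or $X$ is a cone with vertex at the origin.

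PROOF : Under (4), the premises of (2) imply $h(t)\le0$. So (1) implies (2), and Theorem 1 applies.

If $q$ is bounded below on $X$, then (4) follows from $q(x+\lambda t)=q(x)+\lambda t^TDx$ on letting $\lambda\to\infty$. If $D$ is positive semidefinite, then $q\ge0$. If $X$ is a cone, then $q(x)=\lim_{\lambda\to\infty}F(\lambda x)/\lambda^2\ge0$ for all $x\in X$. ∎

Every even nonnegative $h$ satisfies (1). Thus, under (4), the corollary covers $h(x)=(x^TBx)^{1/2}$ with $B$ positive semidefinite, and $h(x)=\|Sx\|_p$ with $p\ge1$.

The next theorem shows that the original assertion fails for some $h$ whenever (4) fails, unless no $F$ with quadratic part $q$ is bounded below on $X$. Its proof uses two standard facts, neither of which was needed above.

(a) $X=P+K$, where $P$ is a polytope and $K=\{d:Ad\le0\}$ (Rockafellar¹², Section 19).

(b) For a consistent system $Cx\le e$, there is a constant $\kappa$ such that every $x$ lies within distance $\kappa\|(Cx-e)_+\|$ of a solution (Hoffman⁶).

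We use (b) in the usual exact penalty manner. A similar step occurs in Lemma 4.2 of Lee, Li and Pham⁷.

*Theorem 2*—Suppose that (4) fails and that $q+h_0$ is bounded below on $X$ for some sublinear $h_0:R^n\to R$. Then there is a sublinear $h:R^n\to R$ satisfying (1) such that $F=q+h$ is bounded below on $X$ but has no minimum there.

PROOF : Dividing $(q+h_0)(x+\lambda d)$ by $\lambda^2$ and letting $\lambda\to\infty$ shows that $q\ge0$ on $K$. Let $t$ be a unit vector violating (4), and put $a=Dt$, so that $a^Tt=0$. For $d\in K$, the inequality $q(t+\varepsilon d)\ge0$ for all $\varepsilon>0$ gives $a^Td\ge0$. By (a), $a^Tx$ has a minimum $-\gamma$ on $X$, and $\gamma>0$ by the choice of $t$. Put

$$\delta(x)=a^Tx+\gamma,\qquad s(x)=\max(0,t^Tx),\qquad r(x)=x-s(x)t.$$

The maps $s$ and $r$ are Lipschitz with constant $1$. The function $\|r(x)\|$ is the distance from $x$ to the ray generated by $t$, and so is sublinear. Choose $c\ge0$ with $\|Dp\|\le c$ and $q(p)\le c$ for all $p\in P$. For $N\ge1$, to be fixed below, define

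$$h(x)=\gamma\|x\|+(c+1)\|r(x)\|+Na^Tx.$$

This function is sublinear and positive on $K\setminus\{0\}$, so (1) holds. Write $G=F+N\gamma$.

Let $x=p+d\in X$ with $p\in P$ and $d\in K$. Since $q(d)\ge0$,

$$q(x)\ge p^TDx-q(p)=p^TDr(x)+s(x)\,a^Tp-q(p)\ge-c\|r(x)\|-\gamma s(x)-c.$$

Because $s(x)\le\|x\|$ and $\delta(x)\ge0$, it follows that

$$G(x)\ge\|r(x)\|+\delta(x)-c\qquad(x\in X). \qquad\ldots(5)$$

Thus $F$ is bounded below on $X$. Also $q(x)=q(r(x))+s(x)\,a^Tx$, whence

$$G=g+(s+N)\delta,\qquad g(x)=q(r(x))+(c+1)\|r(x)\|+\gamma(\|x\|-s(x)). \qquad\ldots(6)$$

Fix $x^0\in X$ with $\delta(x^0)=0$, and put $\rho=g(x^0)+c$. Let $\kappa$ be the constant in (b) for the system $Ax\le b$, $a^Tx\le-\gamma$. On the set where $\|r(x)\|\le(1+\kappa)\rho$, the function $g$ has a Lipschitz constant $L$. None of $\rho,\kappa,L$ depends on $N$, so we may take $N=L\kappa+1$.

Suppose that $x$ minimizes $F$ on $X$. From $G(x)\le G(x^0)=g(x^0)$ and (5), we get $\|r(x)\|+\delta(x)\le\rho$. By (b) there is $x'\in X$ with $\delta(x')=0$ and $\|x'-x\|\le\kappa\delta(x)$. Then $\|r(x')\|\le(1+\kappa)\rho$, and (6) gives

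$$G(x')=g(x')\le g(x)+L\kappa\,\delta(x)\le G(x)-\delta(x).$$

Hence $\delta(x)=0$, that is, $a^Tx=-\gamma$. As $a^Tt=0$, the point $x$ is not a multiple of $t$, so $\|x+t\|<\|x\|+1$. Moreover $\|r(x+t)\|\le\|r(x)\|$. Therefore

$$F(x+t)-F(x)<a^Tx+\gamma=0.$$

Since $x+t\in X$, this contradicts the choice of $x$. ∎

We finish with the complementarity problem of Parida and Sen⁹, which asks for vectors $x,z$ such that

$$x\ge0,\qquad z\ge0,\qquad z\in Dx+\partial h(x),\qquad x^Tz=0. \qquad\ldots(7)$$

Their existence theorem for this problem relied on their Theorem 1, but it is true as they stated it.

*Theorem 3*—Let $X=\{x:x\ge0\}$, so that $A=-I$ and $b=0$. If $F$ is bounded below on $X$ and (1) holds, then (7) is solvable.

PROOF : Since $X$ is a cone, Corollary 1 supplies a minimizer $x^0$. For $x\ge0$ and $0<\theta\le1$, convexity of $h$ gives

$$0\le\frac{F(x^0+\theta(x-x^0))-F(x^0)}{\theta}\le(Dx^0)^T(x-x^0)+h(x)-h(x^0)+\theta\,q(x-x^0).$$

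Letting $\theta\to0$, we see that $x^0$ minimizes the finite convex function $(Dx^0)^Tx+h(x)$ on $X$. At a minimizer over a convex set, a finite convex function has a subgradient whose negative is normal to the set (Rockafellar¹², Theorem 27.4). So there is $z\in Dx^0+\partial h(x^0)$ with $z^T(x-x^0)\ge0$ for all $x\ge0$. Taking $x=x^0+e_i$ for each coordinate vector $e_i$ gives $z\ge0$. Taking $x=0$ then gives $z^Tx^0=0$. ∎
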